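\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\edr}{\mathrm{e}}
\newcommand{\subW}{\mathbf{subW}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Understanding Heavy-Tailed Units in Bayesian\\ Neural Networks through Two Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Bayesian neural networks of finite width with Gaussian weights and a ReLU-like nonlinearity. Vladimirova, Verbeek, Mesejo and Arbel showed that the prior of a unit in layer $\ell$ is sub-Weibull with optimal tail parameter $\ell/2$. We give a short, self-contained proof of their theorem in its full generality. If all weights have size at most $t$, the unit is at most of order $t^\ell$. If all weights have size at least $t$, with signs that prevent cancellation, it is at least of order $t^\ell$. The probabilities of these two events give matching bounds on tails and on moments, with no analysis of the dependence between units.
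\end{abstract}

\section{Introduction}

A Bayesian neural network is specified by a prior on its weights, but its predictions depend on the prior that this induces on its units. With suitably scaled Gaussian weights, the units become Gaussian as the layers grow wide \citep{neal1996,matthews2018,lee2018}. At a fixed width the picture is different. The main theorem of \citet{vladimirova2019} says that each additional layer makes the tails heavier, and determines by how much.

This paper gives an elementary proof of that theorem. The network has $L$ fully connected layers of widths $H_1,\dots,H_L\ge1$ and a fixed input $\bx\in\mathbb{R}^{H_0}$. Starting from $h_i^{(0)}=x_i$, its pre- and post-nonlinearities are
\begin{equation}\label{eq:network}
g_m^{(\ell)}=\sum_{i=0}^{H_{\ell-1}}W_{m,i}^{(\ell)}\,h_i^{(\ell-1)},
\qquad h_m^{(\ell)}=\phi\bigl(g_m^{(\ell)}\bigr),
\qquad 1\le m\le H_\ell,
\end{equation}
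where the constant coordinate $h_0^{(\ell-1)}=1$ carries the bias. Biases are counted among the weights. A \emph{unit} $U_m^{(\ell)}$ is either $g_m^{(\ell)}$ or $h_m^{(\ell)}$.

\paragraph{Contributions.}
\begin{enumerate}
\item[(i)] We prove the theorem of \citet{vladimirova2019} for all widths and depths, for both kinds of unit, and for every nonlinearity that it allows. Only deterministic inequalities are passed from layer to layer. The probability needed is a union bound, a product of conditional probabilities, and the tail of one Gaussian variable.
\item[(ii)] The same argument bounds the joint tail of all the units from both sides, in terms of the penalty that those authors proposed as an interpretation of their theorem.
\end{enumerate}

Section~\ref{sec:related} reviews earlier proofs and the ideas we borrow. Section~\ref{sec:main} contains the assumptions, the theorem and its complete proof~(i). Section~\ref{sec:penalty} treats the penalty~(ii), and Section~\ref{sec:conclusion} concludes.

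\section{Related work}\label{sec:related}

\citet{vladimirova2019} follow the moments of a unit through the network. Since the units of a layer are dependent, they rely on an intermediate theorem stating that powers of units have non-negative covariance. They combine it with an induction on the width for sums of products, a comparison of moments before and after $\phi$, and the moment characterization of sub-Weibull variables \citep{vladimirova2020}. Their argument for the covariance theorem applies Jensen's inequality to $(x_1,x_2)\mapsto x_1x_2$, which is not convex on the positive quadrant. Avoiding that theorem therefore also closes a gap.

For linear and ReLU networks without biases, \citet{zavatone2021} and \citet{noci2021} compute the exact prior in terms of Meijer $G$-functions, and the former recover the parameter $\ell/2$ from the exact moments. Both start from the fact that each layer is Gaussian given the previous one. This fact can also be used to shorten the original moment induction, although one must then still carry $L^k$ norms through each sum and each application of $\phi$. We need neither conditional Gaussianity nor these norm comparisons.

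The closest work is \citet{vladimirova2021}, which treats tails directly and allows symmetric non-Gaussian weights. It introduces generalized Weibull-tail variables, proves one theorem for their products and another for their sums under a positive dependence condition, and verifies that condition for networks. The result is stated for ReLU and leaves slowly varying factors in the exponent, so as stated it does not give the moment estimate~\eqref{eq:moments} below.

The idea behind their positive dependence lemma is also behind our lower bound: symmetric weights give all terms of a sum the same sign with probability bounded away from zero. \citet[Proposition~2]{hanin2020} likewise use sign symmetry to decouple the layers. Our simplification is to prescribe the sign and the size of \emph{all} weights at once, after which no theorem on sums or products of random variables is needed. The other ingredients are standard. Bounding a network by the product of the sizes of its weights is common in capacity estimates \citep[e.g.][]{neyshabur2015}, and passing from tails to moments is a textbook calculation \citep[Section~2.5]{vershynin2018}. Both are written out below.

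\section{Two events determine the tails of deep units}\label{sec:main}

\subsection{Assumptions on the network}\label{sec:assumptions}

The assumptions are those of \citet{vladimirova2019}. All weights are independent $\mathcal N(0,\sigma_w^2)$ variables with $\sigma_w>0$, and $\phi:\mathbb R\to\mathbb R$ is a measurable function with the following property.

\begin{definition}[Extended envelope property]\label{def:envelope}
There are constants $c_1,c_2\ge0$ and $d_1,d_2>0$, and a sign $s\in\{-1,1\}$, such that
\[
|\phi(u)|\ge c_1+d_1|u|\quad\text{if } su>0,
\qquad
|\phi(u)|\le c_2+d_2|u|\quad\text{for all } u.
\]
\end{definition}

Write $p(t)=\Prob(W\ge t)$ for the tail of one weight. Apart from its symmetry, all we use about the Gaussian law is that, for some $\alpha,\beta>0$,
\begin{equation}\label{eq:gauss}
\edr^{-\beta t^2}\le p(t)\le \edr^{-\alpha t^2}\qquad\text{for all } t\ge1.
\end{equation}
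The upper bound is Chernoff's, with $\alpha=1/(2\sigma_w^2)$. The lower bound holds because the density on $[t,t+1]$ is at least its value at $2t$.

\subsection{Main theorem}

\begin{definition}[Sub-Weibull variable]\label{def:subw}
Let $\theta>0$. We write $X\sim\subW(\theta)$ if there are $a,b>0$ such that $\Prob(|X|\ge u)\le a\exp(-bu^{1/\theta})$ for all $u\ge0$.\footnote{This is Definition~1.1 of \citet{vladimirova2020}. The scale constant $b$ is omitted from the displayed definition in \citet{vladimirova2019} and appears in their Section~4.3. It is needed already in the first layer, where the variance is arbitrary.}
\end{definition}

Let $\|X\|_k=(\E|X|^k)^{1/k}$. \citet{vladimirova2019} call $\theta$ the \emph{optimal} tail parameter when $\|X\|_k\asymp k^\theta$, that is, when the ratio of the two sides stays between two positive constants. They deduce that no smaller parameter is possible. We prove both forms of optimality directly.

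\begin{theorem}[Sub-Weibull units]\label{thm:main}
Under the assumptions of Section~\ref{sec:assumptions}, every unit $U=U_m^{(\ell)}$ is $\subW(\ell/2)$, is not $\subW(\theta)$ for any $\theta<\ell/2$, and satisfies
\begin{equation}\label{eq:moments}
\|U\|_k\asymp k^{\ell/2}\qquad\text{for } k\ge1.
\end{equation}
\end{theorem}

\begin{proof}
Let $n$ be the total number of weights, let $r=\max_{i\ge0}|h_i^{(0)}|>0$, and let $t\ge1$.

\medskip
\textit{1. Small weights.}
Suppose that all weights lie in $[-t,t]$. If the inputs of a layer are bounded in absolute value by some $\rho\ge1$, then its pre-nonlinearities are bounded by $nt\rho$ and its post-nonlinearities by $c_2+d_2nt\rho$. These two numbers and the constant coordinate $1$ are all at most $Kt\rho$, where $K=(1+c_2+d_2)n$. By induction, $|U|\le\max(1,r)(Kt)^\ell<(Ct)^\ell$ with $C=(1+r)K$. A union bound over the weights gives
\begin{equation}\label{eq:upper}
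\Prob\bigl(|U|\ge(Ct)^\ell\bigr)\le 2n\,p(t)\le 2n\,\edr^{-\alpha t^2}.
\end{equation}

\textit{2. Large aligned weights.}
With the convention $\sgn0=1$, call a weight \emph{aligned} if
\[
s\,\sgn\bigl(h_i^{(j-1)}\bigr)\,W_{m,i}^{(j)}\ge t.
\]
Given the weights of the earlier layers, these signs are fixed. By symmetry, the weights of layer $j$ are then aligned independently, each with probability $p(t)$. Hence all $n$ weights are aligned with probability $p(t)^n$. In that case no sum in~\eqref{eq:network} has any cancellation:
\[
s\,g_m^{(j)}\ge t\sum_i\bigl|h_i^{(j-1)}\bigr|\qquad\text{for all } j \text{ and } m.
\]
By Definition~\ref{def:envelope}, both $|g_m^{(j)}|$ and $|h_m^{(j)}|$ are at least $dt\max_i|h_i^{(j-1)}|$, where $d=\min(1,d_1)$. By induction, $|U|\ge r(dt)^\ell\ge(ct)^\ell$ with $c=\min(1,r)\,d$. Therefore
\begin{equation}\label{eq:lower}
\Prob\bigl(|U|\ge(ct)^\ell\bigr)\ge p(t)^n\ge\edr^{-n\beta t^2}.
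\end{equation}

\textit{3. Tails and moments.}
Put $a=2n\edr^{\alpha}$, $b=\alpha/C^2$ and $B=n\beta/c^2$. Then \eqref{eq:upper} and \eqref{eq:lower} give
\begin{equation}\label{eq:tails}
\exp\bigl(-Bu^{2/\ell}\bigr)\le\Prob(|U|\ge u)\le a\exp\bigl(-bu^{2/\ell}\bigr).
\end{equation}
The right inequality holds for all $u\ge0$, since its right side exceeds $1$ when $u<C^\ell$. Thus $U\sim\subW(\ell/2)$. The left inequality holds for $u\ge c^\ell$ and excludes every $\theta<\ell/2$.

Taking $t=\sqrt k$ in~\eqref{eq:lower} gives $\|U\|_k\ge c^\ell\edr^{-n\beta}k^{\ell/2}$ by Markov's inequality. Conversely, with $q=\ell k/2$,
\[
\E|U|^k\le a\int_0^\infty ku^{k-1}\edr^{-bu^{2/\ell}}\,du
=a\,b^{-q}\,\Gamma(q+1)\le a\,(\ell k/b)^q.
\]
The last step uses $\Gamma(q+1)\le\max(1,q)^q$, which follows from $\Gamma(z+1)=z\Gamma(z)$ and $\Gamma\le1$ on $[1,2]$. So $\|U\|_k\le a(\ell/b)^{\ell/2}k^{\ell/2}$, which proves~\eqref{eq:moments}.
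\end{proof}

\begin{remark}
The biases serve only to ensure that $r>0$. For a network without biases, the proof applies unchanged to any input $\bx\ne0$. The variances may also differ from weight to weight: use the largest of their tails in~\eqref{eq:upper} and the smallest in~\eqref{eq:lower}.
\end{remark}

\begin{remark}
Let the weights be independent with any common symmetric law that satisfies~\eqref{eq:gauss} with $t^{1/\theta}$ in place of $t^2$. The two events are the same, and Step~3 with $t=k^\theta$ and $q=\ell\theta k$ gives the optimal tail parameter $\ell\theta$. This is the exponent found for ReLU networks by \citet{vladimirova2021}.
\end{remark}

\section{Regularization of the units}\label{sec:penalty}

\citet[Section~4]{vladimirova2019} interpret their theorem as saying that a Gaussian prior on the weights penalizes the unit values $\bu=(u_m^{(\ell)})$ approximately by
\[
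\Lambda(\bu)=\sum_{\ell=1}^L\sum_{m=1}^{H_\ell}\bigl|u_m^{(\ell)}\bigr|^{2/\ell},
\]
plus a copula term that marginal tails do not determine. The event of Step~2 does not depend on the unit considered. This yields an exact statement for joint tail probabilities, in which the dependence affects only the constants.

\begin{corollary}[Joint tails]\label{cor:joint}
Choose one unit $U_m^{(\ell)}$ for each pair $(\ell,m)$. Let $M=H_1+\dots+H_L$, and let $a,b,B,c$ be as in the proof of Theorem~\ref{thm:main}. For all thresholds $u_m^{(\ell)}\ge0$ with $\Lambda(\bu)\ge c^2$,
\[
\edr^{-B\Lambda(\bu)}
\le\Prob\Bigl(\bigl|U_m^{(\ell)}\bigr|\ge u_m^{(\ell)}\text{ for all }\ell,m\Bigr)
\le a\,\edr^{-b\Lambda(\bu)/M}.
\]
\end{corollary}

\begin{proof}
Take $t=\sqrt{\Lambda(\bu)}/c\ge1$ in Step~2. With probability at least $\edr^{-B\Lambda(\bu)}$ all weights are aligned, and then $|U_m^{(\ell)}|\ge\Lambda(\bu)^{\ell/2}\ge u_m^{(\ell)}$ for all $\ell$ and $m$. For the upper bound, one of the $M$ terms of $\Lambda(\bu)$ is at least $\Lambda(\bu)/M$. Apply~\eqref{eq:tails} to the corresponding unit.
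\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

The tail parameter $\ell/2$ comes from two facts. Weights of size $t$ produce units of size at most a constant times $t^\ell$, and reach that order when their signs are aligned. Making finitely many Gaussian weights that large costs an amount of order $t^2$ in log-probability.

As in the original theorem, the constants depend on the architecture, the input, $\phi$ and $\sigma_w$, and we have not tried to optimize them. In particular, they do not describe the passage to the Gaussian limit at large width. Corollary~\ref{cor:joint} also concerns tail probabilities only. A comparable estimate for the joint density, which is what maximum a posteriori estimation uses, would need a finer argument.

\end{document}
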